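# The Query Complexity of Maximin Strategies in High-Dimensional Simulation-Based Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy simulator queries are needed to learn an $\epsilon$-maximin pure strategy in a zero-sum game with high-dimensional strategy spaces. The first player chooses in $[0,1]^n$, the second in $[0,1]^m$, and the utility is drawn from a Gaussian process with a squared exponential kernel of length-scale $l$. Accuracy, confidence and noise variance are fixed, $n\to\infty$, and $n^\gamma\le m\le n$ for a fixed $\gamma>0$.

Guarantees based on grids are exponential in $n+m$. We prove that the optimal number of queries, at the worst length-scale, is
$$\exp\Big(\Theta\big(\tfrac nm\log^2 n\big)\Big).$$
The difficulty is thus governed by the *ratio* of the two dimensions. We also locate a sharp transition at $l_c=\sqrt{m/(12\log n)}$. When $n=m=d$ and $l/l_c$ is a constant larger than one, $d^{\Theta(\log d)}$ queries are necessary and sufficient. When $l/l_c$ stays below a constant smaller than one, no query is needed, because any fixed strategy is $\epsilon$-maximin with probability tending to one.

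**Keywords:** Simulation-based games, Gaussian processes, Query complexity

## 1 Introduction

In a *simulation-based game* (SBG), utilities can only be observed through a costly and noisy simulator. Strategies in such games are often long vectors of continuous parameters, such as a trajectory, a patrol schedule or a list of bids. Whether the game can be solved then depends on how the number of simulations grows with the number of parameters.

Marchesi, Trovò and Gatti [17] gave probably approximately correct (PAC) algorithms for maximin strategies in SBGs with infinite strategy spaces, assuming that the utility is drawn from a *Gaussian process* (GP). Their algorithms work on a grid, whose size is exponential in the dimension. For dimensions at which a grid is out of reach, they bound the discretization error of an arbitrary set of strategies, without a PAC guarantee.

This leaves open whether exponentially many queries are needed. There is a natural reason to think so. Maximizing a sample of a GP is already hard in high dimension, and a maximin problem adds an inner minimization. We show that, for the squared exponential kernel, an opponent of comparable dimension removes the exponential dependence.

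### 1.1 Original Contributions

We consider the strategy spaces $[0,1]^n$ and $[0,1]^m$, with $n^\gamma\le m\le n$, and a squared exponential prior with length-scale $l$. Accuracy, confidence and noise variance are fixed, and $n$ is large. Let $l_c=\sqrt{m/(12\log n)}$. Our main result, Theorem 5, has three parts.

- **Upper bound.** For every $l$, $\exp(O(\frac nm\log^2n))$ queries suffice.
- **Matching lower bound.** For $l$ in an explicit window above $l_c$, every algorithm needs $\exp(\Omega(\frac nm\log^2n))$ queries. This holds for adaptive algorithms with unlimited computation. If $n=m$, the window contains $l=t\,l_c$ for every fixed $t>1$.
- **Collapse.** If $l\le t\,l_c$ for a fixed $t<1$, no query is needed. This includes every constant length-scale.

The collapse happens because the second player has many almost optimal and almost uncorrelated replies, and no choice of the first player can spoil all of them. In the window above $l_c$, the first player can influence these replies through essentially one number: her utility against the *center* of the opponent's cube. We prove that a best response to the center is maximin to leading order, and that finding a comparable strategy is hard.

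Both regimes rest on a description of the highest local maxima of a GP on a high-dimensional cube (Proposition 1). Complete proofs are in Appendices A, B and C.

## 2 Related Works

Maximin action identification in finite games was introduced by Garivier et al. [9]; see Li et al. [16] for recent fixed-budget results. Marchesi et al. [17] carried the problem to GP utilities and infinite strategy spaces. Their complexity terms involve all the profiles of a grid, of which there are at least $2^{n+m}$.

A second approach bounds the number of queries through the information gain of Srinivas et al. [18]. It has been applied to robust optimization [5] and to Nash equilibria [10], and refined for Bayesian optimization [13]. These works study rates in the accuracy, with the dimension fixed. For long length-scales we use this approach as it stands, with maximum variance sampling [21] and a truncation of the kernel as in [22]. On its own, it gives an exponential bound at constant length-scales. The new ingredients are the collapse, which removes those length-scales, and the lower bound.

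Hvarfner et al. [12] advocate length-scales of order $\sqrt d$ for single-agent optimization in dimension $d$. Our threshold identifies where shorter length-scales make a *game* degenerate. Bernasconi et al. [4] prove exponential query lower bounds for min-max optimization in the worst case, whereas our utilities are random. Cosson and Massoulié [7] study the mixed value of random matrix games, with no restriction on queries.

Our tools come from the theory of Gaussian fields and spin glasses. The existence of many nearly orthogonal near-maximizers was studied by Chatterjee [6] and Ding et al. [8]. Lemma 1 adapts the resampling and shifting arguments of [8]. Averaging over nearly orthogonal points to improve concentration, as in Lemma 4, is an idea of Subag [19]. Huang and Sellke [11] used it for large deviations of ground states. Counting critical points through random matrices follows [2], and Subag and Zeitouni [20] determined the extremal process of the pure spherical model. Showing that a typical high critical point dominates its surroundings is also a step in [11].

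The results of [11, 20] concern a fixed covariance on a sphere. We need a cube, a covariance that changes with the dimension, and errors small enough to locate the threshold.

## 3 Preliminaries

### 3.1 Simulation-Based Games

The first player picks $x\in[0,1]^n$. The second observes $x$, picks $y\in[0,1]^m$, and pays $u(x,y)$. Let
$$f(x)=\min_y u(x,y),\qquad \mathrm{Reg}(x)=\max_{x'}f(x')-f(x).$$
A strategy is *$\epsilon$-maximin* if $\mathrm{Reg}(x)\le\epsilon$. The utility $u$ is a centered GP with known covariance $\exp(-|z-z'|^2/(2l^2))$, where $z=(x,y)$. A query at $z$ returns $u(z)$ plus independent $\mathcal N(0,\lambda)$ noise.

The *query complexity* $T^*(n,m,l)$ is the least $T\ge0$ such that some algorithm with $T$ queries returns an $\epsilon$-maximin strategy with probability at least $1-\delta$. Algorithms may be adaptive and randomized. The probability is over $u$, the noise and the algorithm.

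We fix $\epsilon,\lambda>0$, $\delta\in(0,1)$, $\gamma\in(0,1]$ and a margin $\theta\in(0,\gamma/2]$, and we always assume $n^\gamma\le m\le n$. Positive constants $c,C$ may depend on the fixed parameters. The notation $o(1)$, and *w.h.p.* (with probability $1-o(1)$), refer to the dimension tending to infinity, uniformly in the remaining parameters.

We measure the length-scale by
$$\omega=(l_c/l)^2=\frac{m}{12\,l^2\log n}.$$
After centering and rescaling, the strategy spaces become $\mathcal X=[-a,a]^n$ and $\mathcal Y=[-a,a]^m$ with $a=1/(2l)$. The covariance becomes $k(z-z')$, where $k(z)=e^{-|z|^2/2}$. We use these coordinates from now on. The squared radii of the two cubes are
$$\alpha=na^2=3\omega\,\tfrac nm\log n,\qquad \beta=ma^2=3\omega\log n .$$

### 3.2 Gaussian Processes

We call a centered GP with covariance $k(z-z')$ *standard*. Its maximizer on a compact set is almost surely unique [14, Lemma 2.6]. We use three classical facts; see [15].

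**(F1) Concentration.** If $F$ is a $1$-Lipschitz function of independent standard Gaussians, then $\mathbb P(F-\mathbb EF\ge t)\le e^{-t^2/2}$, and likewise for $-F$. This covers the maximum of a GP with variance at most one.

**(F2) Dudley's bound.** Let $w$ be a centered GP on a subset of a ball of radius $R\ge2$ in $\mathbb R^N$. If its variance is at most $\tau^2\le1$ and $\mathbb E(w(z)-w(z'))^2\le2|z-z'|^2$, then $\mathbb E\sup|w|\le C\tau\sqrt{N\log(R/\tau)}$.

**(F3) Shifts.** Let $E$ be a set of sample paths, and let $\|\cdot\|$ be the reproducing kernel norm. The Cameron–Martin formula and Cauchy–Schwarz give $\mathbb P(E+\psi)\ge\mathbb P(E)^2e^{-\|\psi\|^2}$. If $\mathbb P(E)\ge1/2$, Gaussian isoperimetry gives $\mathbb P(E+\{\psi:\|\psi\|\le t\})\ge1-e^{-t^2/2}$.

## 4 The Landscape of a Single Player

For fixed $x$, the second player maximizes the standard GP $-u(x,\cdot)$. We first describe this problem in a generic dimension $d$.

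Let $g$ be a standard GP on $Q=[-a,a]^d$, with $b=da^2\ge\theta\log d$. Let $W=\mathbb E\max_Qg$. Then
$$c\sqrt{d\log b}\le W\le C\sqrt{d\log b}.\tag{1}$$
The upper bound is (F2). The lower bound is Sudakov's inequality, since comparing volumes shows that $Q$ contains $(2b/(\pi e))^{d/2}$ points at mutual distance at least one.

Set $\kappa=\theta/100$ and $q=d^{-\kappa}$.

**Proposition 1.** *Fix $A\ge1$ and let $K=\lceil W^A\rceil$. There is a deterministic level $\bar s\ge W-2$ such that $\max_Qg\le\bar s$ w.h.p., and the following hold.*

*(i) If $b>d$, then w.h.p. there are $K$ points at mutual distance at least $\log b$ at which $g\ge\bar s-o(1)$.*

*If $b\le d$, there is a deterministic $\varrho$ with $\varrho^2=(\frac13+o(1))b$ such that the shells*
$$S_i=\{y\in Q:\ \big||y|^2-\varrho^2\big|\le iqb\},\qquad i=1,2,$$
*satisfy:*

*(ii) W.h.p., $S_1$ contains $K$ points with pairwise inner products at most $qb$ at which $g\ge\bar s-\eta$, where $\eta=o(1)+We^{-b/3+o(b)}$.*

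*(iii) W.h.p., $g\le W-d^{1/2-11\kappa}$ outside $S_2$.*

The idea is as follows. Slightly below $\bar s$, the expected number of local maxima is much larger than $K$. Only $K$ of them can rank among the top $K$, so a typical one has $K$ higher rivals. These rivals are far from it, where conditioning on a local maximum hardly changes the process. The unconditioned process must therefore have $K$ high points as well.

## 5 Short Length-Scales

The points in (ii) have covariance at most $e^{-b/3+o(b)}$, which is $n^{-\omega(1+o(1))}$ for the second player. The first player can shift their average by about $\sqrt n$ standard deviations. This shift is negligible when $\omega>1$.

**Theorem 1.** *If $\omega\ge1+\theta$, then every fixed $x_0\in\mathcal X$ satisfies $\mathrm{Reg}(x_0)=o(1)$ w.h.p.*

There is no lower limit on $l$ in this statement.

## 6 Long Length-Scales

### 6.1 Upper Bound

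When Theorem 1 does not apply, $u$ is close to a linear combination of $\exp(O(\frac nm\log^2n))$ known functions. It can then be learned everywhere.

**Algorithm 1.**

1. If $\omega\ge2$, return the center of $\mathcal X$.
2. Set $p=\lceil2(\alpha+\beta)+4\log n\rceil$ and $T=n^5(2n+1)^{2p}$.
3. For $T$ rounds, query a profile of largest posterior variance.
4. Return a maximin strategy of the posterior mean $\mu_T$.

**Theorem 2.** *For every $l>0$, Algorithm 1 makes at most $\exp(C\frac nm\log^2n)$ queries, and its output has regret $o(1)$ w.h.p.*

### 6.2 The Structure of Maximin Strategies

We now consider the window
$$1-\gamma+\theta\le\omega\le1-\theta.\tag{2}$$
Let $h(x)=u(x,0)$ be the utility against the center of $\mathcal Y$. Let $x^\circ$ be its maximizer and $H=\mathbb E\max h$. Take $\bar s$ and $\varrho$ from Proposition 1 with $d=m$, and define
$$\sigma=e^{-\varrho^2/2}=n^{-\omega/2+o(1)},\qquad G=\sigma H=n^{(1-\omega)/2+o(1)},\qquad\zeta=\gamma\theta/300 .$$

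**Theorem 3.** *Under (2), w.h.p.,*
$$f(x)\le-\bar s+\sigma h(x)+n^{-\zeta}G\quad\text{for all }x\in\mathcal X,\qquad f(x^\circ)\ge-\bar s+(1-n^{-\zeta})G .$$

A fixed strategy guarantees $-\bar s+o(G)$, by Proposition 1. Knowing the game is therefore worth $(1+o(1))G$ to the first player, and $x^\circ$ collects almost all of this gain. This is so even though the second player's best reply to a fixed strategy lies in a thin shell, far from the center.

### 6.3 Lower Bound

By Theorem 3, an approximately maximin strategy must nearly maximize $h$. The next statement shows that this is hard. It does not assume (2).

**Proposition 2.** *Fix $\vartheta\in(0,1/2]$ and suppose $\vartheta\log n\le\alpha\le n^{1-\vartheta}$. An algorithm making at most $\exp(\vartheta\alpha\log n/5000)$ queries to $u$ returns a point with $h\ge H-n^{1/2-\vartheta}$ with probability $o(1)$.*

The near-maximizers of $h$ form few clusters, so two successful runs must sometimes end in the same one. We use the symmetries of the cube to build two runs on almost the same game that meet far less often.

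**Theorem 4.** *Under (2), an algorithm making at most $\exp(c\frac nm\log^2n)$ queries returns a strategy of regret at most $n^{\theta/3}$ with probability $o(1)$.*

## 7 The Query Complexity

Theorems 1, 2 and 4 together give the main result.

**Theorem 5.** *For all sufficiently large $n$ and all $n^\gamma\le m\le n$:*

*(a) $\log T^*\le C\frac nm\log^2n$ for every $l>0$;*

*(b) $\log T^*\ge c\frac nm\log^2n$ if $1-\gamma+\theta\le(l_c/l)^2\le1-\theta$;*

*(c) $T^*=0$ if $(l_c/l)^2\ge1+\theta$.*

*In particular, $\sup_{l>0}T^*(n,m,l)=\exp(\Theta(\frac nm\log^2n))$.*

Taking $\gamma=1$ and $\theta$ small covers two players of equal dimension.

**Corollary 1.** *Let $n=m=d$ and $l=t\sqrt{d/(12\log d)}$, with $t>0$ fixed. As $d\to\infty$, eventually $T^*=0$ if $t<1$, while $T^*=d^{\Theta(\log d)}$ if $t>1$.*

Our definition of $T^*$ is the fixed-budget one. The same bounds hold in the fixed-confidence setting. Indeed, a $\delta$-PAC algorithm with expected stopping time $\bar T$, interrupted after $2\bar T/(1-\delta)$ rounds, still succeeds with probability at least $(1-\delta)/2$.

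The collapse is due to the opponent. For example, let $n=m$ and $l=n^{1/10}$. By Proposition 2, an $\epsilon$-best response to the fixed strategy $y=0$ costs $\exp(\Omega(n^{4/5}))$ queries. An $\epsilon$-maximin strategy costs none.

## 8 Discussion and Future Works

For squared exponential games on cubes with $n^\gamma\le m\le n$, we determined the query complexity at the worst length-scale, up to a constant in the exponent. For equal dimensions it is quasi-polynomial. The threshold also matters for modeling. A prior with $l$ below $l_c$ by a constant factor asserts that simulation is asymptotically worthless to the first player.

The results are asymptotic, and they count queries only: step 4 of Algorithm 1 may take exponential time. We have not determined the complexity at $\omega=1$, nor a matching lower bound for $\omega\le1-\gamma$. Matérn kernels are a natural next case. Their Taylor expansions do not allow the truncation used in Theorem 2, so the answer may be different.

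## A Omitted Proofs for the Landscape of a Single Player

We use the notation of Section 4 and write $y^*$ for the maximizer of $g$. By (1), $W^2/d\to\infty$. Moreover, $W=d^{1/2+o(1)}$ if $b\le d$, and $W\le Cb$ if $b>d$.

### A.1 From Near-Maximizers to Maximizers

**Lemma 1.** *Let $3\le\Delta\le W$ and $0<R\le1$.*

*(a) With probability at least $1-e^{-\Delta^2/2}$, the set $\{g\ge W-\Delta\}$ is covered by $e^{C\Delta W}$ balls of radius $2$.*

*(b) For every compact $Z\subseteq Q$,*
$$\mathbb P\big(\max_Zg\ge W-\Delta\big)\le e^{-\Delta^2/2}+e^{C\Delta W/R^4}\,\mathbb P\big(\mathrm{dist}(y^*,Z)\le R\big).$$

*Proof.* Let $t=\Delta/W$ and $g'=\sqrt{1-t}\,g+\sqrt t\,g''$, where $g''$ is an independent copy of $g$. Then $g'$ is standard. By (F1), the event
$$\mathcal G=\{\mathbb E[\max g'\mid g]\le W+\Delta\}$$
has probability at least $1-e^{-\Delta^2/2}$.

Condition on $g\in\mathcal G$, and take any $y$ with $g(y)\ge W-\Delta$. By (F1), with conditional probability at least $1/4$ we have both $\max g'\le W+2\Delta$ and $g''(y)\ge0$. In that case $g'(y)\ge(1-t)(W-\Delta)\ge W-2\Delta$.

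Now add $\tau k(\cdot-y)$ to $g'$, with $\tau=13\Delta/R^2$. The value at $y$ grows by $\tau$. Values at distance more than $R$ grow by at most $\tau(1-R^2/3)<\tau-4\Delta$. So the new maximizer is within $R$ of $y$. This change is a shift of $g''$ of squared norm $\tau^2/t=169\Delta W/R^4$. By (F3),
$$\mathbb P\big(|\arg\max g'-y|\le R\ \big|\ g\big)\ge e^{-C\Delta W/R^4}.$$

Averaging over $g$ gives (b). For (a), take $R=1$ and a maximal subset of $\{g\ge W-\Delta\}$ with mutual distances larger than $2$. The corresponding events are disjoint, so the subset has at most $e^{C\Delta W}$ points. ∎

### A.2 Counting Local Maxima

Fix $y\in Q$. Expanding $k(z-z')=k(z)k(z')e^{\langle z,z'\rangle}$ gives
$$g(y+z)=k(z)\big(g(y)+\langle\nabla g(y),z\rangle\big)+v(z),\qquad v(z)=k(z)\sum_{p\ge2}\frac{\langle\Gamma_p,z^{\otimes p}\rangle}{\sqrt{p!}}.\tag{3}$$
Here $g(y)$ and the entries of $\nabla g(y)$ and of the tensors $\Gamma_p$ are independent standard Gaussians. The Hessian at $y$ is $M-g(y)I$, where $M=(\Gamma_2+\Gamma_2^\top)/\sqrt2$.

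Let $J=\{i:|y_i|<a\}$ and $j=|J|$. Call $y$ a *summit* if $\partial_ig(y)=0$ for $i\in J$, $y_i\partial_ig(y)\ge0$ for $i\notin J$, and the Hessian restricted to $J$ is negative semidefinite. The maximizer $y^*$ is a summit.

The process seen from a summit of height $s$ will be modeled by
$$g_{y,s}(y+z)=k(z)(s+\langle\xi,z\rangle)+v(z).$$
Here $\xi_i=0$ for $i\in J$. The other $\xi_i$ are standard Gaussians conditioned to have the sign of $y_i$, independent of each other and of $v$. Since $\langle\xi,z\rangle\le0$ whenever $y+z\in Q$,
$$g_{y,s}(y+z)\le sk(z)+v(z).\tag{4}$$

Let $\mathrm{He}_j$ be the monic Hermite polynomials. Expanding the determinant gives the classical identity $\mathbb E\det(sI-M_J)=\mathrm{He}_j(s)$. The ratios $r_j=\mathrm{He}_{j+1}(s)/\mathrm{He}_j(s)$ obey $r_0=s$ and $r_j=s-j/r_{j-1}$. By induction, for $s\ge W/2$,
$$s=r_0\ge r_1\ge\dots\ge r_d\ge s/2.\tag{5}$$

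Let $\varphi$ be the standard normal density. Define a measure $\nu_s$ on $Q$ by giving it density
$$\varphi(s)(2\pi)^{-j/2}2^{j-d}\,\mathrm{He}_j(s)$$
on each open $j$-dimensional face, using counting measure on the vertices. Since $\mathrm{He}_j'=j\mathrm{He}_{j-1}$, (5) gives $0\le(\log\mathrm{He}_j)'\le2d/s$. Hence, for every set $B$ of positive measure,
$$-s\le\frac{\partial}{\partial s}\log\nu_s(B)\le-\frac W4\qquad(s\ge W/2).\tag{6}$$

**Lemma 2.** *Let $\mathcal B\subseteq Q\times[W/2,\infty)$ and $\psi(y,g)\in[0,1]$ be Borel. Then, with a uniform $o(1)$,*
$$\mathbb E\sum_{\text{summits }y:\ (y,g(y))\in\mathcal B}\psi(y,g)=\iint_{\mathcal B}\big(\mathbb E\psi(y,g_{y,s})+o(1)\big)\,\nu_s(dy)\,ds .$$

*Proof.* On a face of dimension $j\ge1$, the field $\nabla_Jg$ is smooth and nondegenerate, and almost surely it has no degenerate zero [1, Proposition 2.1]. The weighted Rice formula [3, Theorem 6.4] then states that, for bounded continuous $F$,
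$$\mathbb E\sum_{\nabla_Jg(y)=0}F(y,g)=(2\pi)^{-j/2}\int\mathbb E\big[\,|\det\nabla_J^2g(y)|\,F(y,g)\ \big|\ \nabla_Jg(y)=0\big]\,dy .$$
Both sides are integrals of $F$ against finite Borel measures, so the formula extends to bounded Borel $F$. On vertices it is trivial.

Let $D=\prod_i(s-e_i)_+$, where the $e_i$ are the eigenvalues of $M_J$. By (3), the formula of the lemma holds exactly with integrand $\mathbb E[D\,\psi(y,g_{y,s})]/\mathrm{He}_j(s)$. It remains to show that $\mathbb E|D/\mathrm{He}_j(s)-1|=o(1)$.

Since $\mathbb E\|M\|\le C\sqrt d$ and $s^2/d\to\infty$, (F1) gives $\mathbb P(\|M\|>s/2)\le e^{-cs^2}$ and $\mathbb E\|M\|^{4j}\le s^{4j}$. Write $\nabla D$ for the gradient in $M_J$, with the Frobenius norm. On the event $\|M\|>s/2$, both $\det(sI-M_J)^2$ and $|\nabla D|^2$ are at most $d(3\|M\|)^{2j}$. By Cauchy–Schwarz and (5), this event contributes at most
$$d(3s)^{2j}e^{-cs^2/2}=o(\mathrm{He}_j(s)^2)$$
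to their expectations.

Off this event, $D=\det(sI-M_J)$ and $|\nabla D|^2\le4dD^2/s^2$. Thus $\mathbb ED=(1+o(1))\mathrm{He}_j(s)$. The Gaussian Poincaré inequality gives
$$\mathrm{Var}\,D\le2\mathbb E|\nabla D|^2=o(\mathbb ED^2)+o(\mathrm{He}_j(s)^2),$$
so $\mathrm{Var}\,D=o(\mathrm{He}_j(s)^2)$. ∎

**Lemma 3.** *There is $\bar s\in[W-2,CW]$ with $\nu_{\bar s}(Q)=1$, and $\max g\le\bar s$ w.h.p. There is also $\varrho$ with $\varrho^2=(\frac13+o(1))b$ such that $\nu_{\bar s}(Q\setminus S_1)\le e^{-cq^2d}$.*

*Proof.* By Lemma 2 and (6), for $s\ge W/2$,
$$\mathbb P(\max g\ge s)\le5\nu_s(Q)/W.$$
At $s=W-2$ the left side exceeds $1/2$, so $\nu_{W-2}(Q)>1$. By (6), some $\bar s>W-2$ has $\nu_{\bar s}(Q)=1$. Then $\mathbb P(\max g\ge\bar s)\le5/W$.

The total $\nu_s$-mass of the $j$-dimensional faces is
$$w_j=\varphi(s)\binom dj\Big(\frac{2a}{\sqrt{2\pi}}\Big)^j\mathrm{He}_j(s).$$
So $\nu_s(Q)\le\varphi(s)(1+as)^d$, which is less than one at $s=C\sqrt{d\log b}$. Hence $\bar s\le CW$.

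Now take $s=\bar s$, so that $(w_j)$ is a probability distribution, with
$$\frac{w_{j+1}}{w_j}=\frac{d-j}{j+1}\cdot\frac{2a\,r_j}{\sqrt{2\pi}}.$$
Let $j_0$ be a mode. Since $ar_j\ge a\bar s/2\to\infty$, we have $j_0=(1-o(1))d$. By (5), the logarithm of the ratio decreases by at least $1/d$ at each step. Therefore
$$w_j\le\exp\big(-|j-j_0|(|j-j_0|-1)/(2d)\big),$$
and the faces with $|j-j_0|>qd/2$ have total mass at most $e^{-cq^2d}$.

On a $j$-dimensional face, $|y|^2$ is $(d-j)a^2$ plus the squares of $j$ independent uniform variables on $[-a,a]$. Its mean is $(d-2j/3)a^2$. Set $\varrho^2=(d-2j_0/3)a^2$ and apply Hoeffding's inequality. ∎

### A.3 Proof of Proposition 1

Take $\bar s$ and $\varrho$ from Lemma 3. We define a set $S$ and a symmetric relation on it.

- If $b>d$, let $S=Q$. Two points are *neighbors* if $|y-y'|<\log b$.
- If $b\le d$, let $S=S_1$. Two points are *neighbors* if $\langle y,y'\rangle>qb$.

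**Step 1: a summit dominates its neighbors.** We claim that, uniformly in $y\in S$ and $s\ge W-3$, w.h.p. $g_{y,s}<s$ at every neighbor of $y$ other than $y$. By (4), it suffices to prove that w.h.p.
$$v(z)<(W-3)(1-k(z))\quad\text{for all neighbors }y+z\ne y.\tag{7}$$

*Points with $|z|\le\log b$.* By (F2) and rescaling, $\mathbb E\max_{|e|=1}|\langle\Gamma_p,e^{\otimes p}\rangle|\le C\sqrt{pd}$. Summing the series in (3) gives
$$\mathbb E\sup_{0<|z|\le1}|v(z)|/|z|^2\le C\sqrt d.$$
The variance and increments of $v$ are dominated by those of $g$, so (F2) also gives $\mathbb E\sup_{|z|\le\log b}|v(z)|\le C\sqrt{d\log\log b}$. Both bounds are $o(W)$. As $1-k(z)\ge\min(|z|^2,1)/3$, Markov's inequality proves (7) for these points. This settles the case $b>d$.

*Other neighbors, when $b\le d$.* For $t\in\{q,1/20\}$, let $Z_t=\{y'\in Q:\langle y,y'\rangle\ge tb\}$. The law of $y^*$ is invariant under changing the signs of its coordinates. Hoeffding's inequality gives
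$$\mathbb P(\mathrm{dist}(y^*,Z_t)\le t)\le\mathbb P(\langle y,y^*\rangle\ge tb/2)\le e^{-t^2d/8}.$$
Apply Lemma 1(b) with $R=t$ and $\Delta_t=ct^6d/W$, which tends to infinity. For $c$ small, w.h.p. $\max_{Z_t}g<W-\Delta_t$. By (F1), $\mathbb E\max_{Z_t}g\le W-\Delta_t+2$.

By (3) and Jensen's inequality, the same bound holds for the expected maximum of $v$ on $Z_t-y$. So w.h.p. $v\le W-\Delta_t/2$ on that set. This implies (7) wherever $3+Wk(z)<\Delta_t/2$. There are two cases.

- If $y+z\in Z_{1/20}$ and $|z|>\log b$, then $k(z)\le e^{-(\log b)^2/2}$, while $\Delta_{1/20}\ge cW/\log b$.
- Every remaining neighbor lies in $Z_q\setminus Z_{1/20}$. Then $|z|^2/2\ge\varrho^2-qb-b/20\ge b/4$, so $k(z)\le d^{-25\kappa}$, while $\Delta_q=Wd^{-6\kappa-o(1)}$.

The required inequality holds in both cases, and the claim follows.

**Step 2: a typical summit has many rivals.** For $y\in S$, let $\psi(y,g)=1$ if both conditions below hold, and $\psi(y,g)=0$ otherwise.

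1. We have $g(y')<g(y)$ at every neighbor $y'\ne y$.
2. There are no $K$ points of $S$, neighbors neither of $y$ nor of each other, at which $g\ge g(y)$.

At most $K$ points have $\psi=1$. Indeed, two points satisfying condition 1 cannot be neighbors. Among $K+1$ such points, the lowest would violate condition 2.

Let $s_1=\bar s-4(A+3)(\log W)/W=\bar s-o(1)$. By (6) and $\nu_{\bar s}(S)\ge1/2$,
$$\int_{s_1}^{\bar s}\nu_s(S)\,ds\ge KW.$$
Apply Lemma 2 with $\mathcal B=S\times[s_1,\bar s]$. Its left side is at most $K$, so some $(y,s)\in\mathcal B$ has $\mathbb E\psi(y,g_{y,s})=o(1)$.

By Step 1, condition 1 holds w.h.p. for $g_{y,s}$. Hence condition 2 fails w.h.p. That is, $g_{y,s}\ge s_1$ at $K$ points of $S$ that are neighbors neither of $y$ nor of each other.

**Step 3: removing the conditioning.** Couple $g$ and $g_{y,s}$ through the same $v$. W.h.p., $|g(y)|$, $|\nabla g(y)|$ and $|\xi|$ are at most $W$. Since $s\le CW$ and $|z|\le2\sqrt b$,
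$$|g(y+z)-g_{y,s}(y+z)|\le CW\sqrt b\,k(z).$$
Suppose $y+z\in S$ is not a neighbor of $y$. If $b>d$, then $k(z)\le e^{-(\log b)^2/2}$ and the right side is $o(1)$. If $b\le d$, then $k(z)\le e^{-\varrho^2+2qb}$ and the right side is at most $We^{-b/3+o(b)}$. This proves (i) and (ii).

**Step 4: outside the shell.** Let $b\le d$. By (ii) and (F1), $\bar s\le W+\eta+2$, where $\eta\le1+Wd^{-25\kappa}$. Put $t=d^{1/2-3\kappa}$. For $s\in[W-t,\bar s]$, (6) and Lemma 3 give
$$\nu_s(Q\setminus S_1)\le\exp\big(-cd^{1-2\kappa}+\bar s(t+\eta+2)\big)\le\exp\big(-cd^{1-2\kappa}/2\big).$$
Above $\bar s$, this mass decays at rate at least $W/4$. By (F1) and Lemma 2,
$$\mathbb P(y^*\notin S_1)\le e^{-t^2/2}+2\int_{W-t}^\infty\nu_s(Q\setminus S_1)\,ds\le\exp(-d^{1-6\kappa}/3).$$

Let $Z$ be the closure of $Q\setminus S_2$. A move of length $q$ within $Q$ changes $|y|^2$ by at most $2q\sqrt b<qb$. So no point within distance $q$ of $Z$ lies in $S_1$. Lemma 1(b), with $R=q$ and $\Delta=d^{1/2-11\kappa}$, now gives (iii), because $\Delta W/R^4=d^{1-7\kappa+o(1)}$. ∎

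## B Omitted Proofs for Short Length-Scales

The next lemma turns many good replies to each fixed $x$ into one good reply to all $x$ simultaneously.

**Lemma 4.** *Let $\alpha\ge1$, $\rho\ge0$, and let $S\subseteq\mathcal Y$ be compact. Let $w$ be a centered continuous GP on $\mathcal X\times S$, with variance at most one and $\mathbb E(w(z)-w(z'))^2\le|z-z'|^2$. Suppose that for each $x$, with probability at least $1/2$, there are $K$ points of $S$ at which $w(x,\cdot)\ge s$ and between any two of which the covariance function of $w(x,\cdot)$ is at most $\rho$. Then w.h.p.*
$$\min_{x\in\mathcal X}\max_{y\in S}w(x,y)\ge s-C\sqrt{(\rho+1/K)\,n\log(n\alpha)}-o(1).$$

*Proof.* Fix $x$. The average over $K$ such points of a function of reproducing kernel norm at most $t$ is at most $t\sqrt{\rho+1/K}$ in absolute value. By (F3),
$$\mathbb P\Big(\max_Sw(x,\cdot)<s-t\sqrt{\rho+1/K}\Big)\le e^{-t^2/2}.$$
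Take a net of $\mathcal X$ of mesh $\tau=(n\alpha)^{-2}$ and size $e^{Cn\log(n\alpha)}$. A union bound with $t=C'\sqrt{n\log(n\alpha)}$ proves the claim on the net.

Finally, apply (F2) to the process $w(z)-w(z')$ on pairs with $|z-z'|\le\tau$. Its expected supremum is $o(1)$, which extends the claim to all $x$. ∎

In the proofs of Theorems 1 and 3 we use Proposition 1 with $d=m$, $b=\beta$ and $A=2+6/\gamma$. Since $W\ge\sqrt m$, we have $K\ge n^3W^2$.

**Proof of Theorem 1.** Apply Lemma 4 to $w=-u$ and $S=\mathcal Y$.

If $\beta>m$, use part (i). The covariances are at most $\rho=e^{-(\log\beta)^2/2}\le1/K$. Also $\log(n\alpha)\le2\log n+W^2$. So the error term in Lemma 4 is $o(1)$.

If $\beta\le m$, use part (ii). Here $\alpha\le n$ and $\beta/3\ge(1+\theta)\log n$. The covariances are at most
$$\rho=e^{-\varrho^2+2q\beta}\le n^{-1-\theta/2},$$
and $\eta=o(1)$. Again the error term is $o(1)$.

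In both cases $\max f\le-\bar s+o(1)$ w.h.p. On the other hand, $-u(x_0,\cdot)$ is standard, so $f(x_0)\ge-\bar s$ w.h.p. ∎

## C Omitted Proofs for Long Length-Scales

**Proof of Theorem 2.** If $\omega\ge2$, apply Theorem 1. Otherwise $\alpha+\beta\le12\frac nm\log n$, so $\log T\le C\frac nm\log^2n$.

Let $V_t$ be the largest posterior variance after $t$ queries, and let $\mathbf K$ be the covariance matrix of $u$ at the $T$ queried profiles. The sequence $V_t\le1$ is nonincreasing, so
$$\frac{TV_T}{1+\lambda}\le\sum_{t=0}^{T-1}\log(1+V_t/\lambda)=\log\det(I+\mathbf K/\lambda).$$

Split the series $k(z)k(z')\sum_i\langle z,z'\rangle^i/i!$ after degree $p$. This writes $\mathbf K=\mathbf K_1+\mathbf K_2$ with both terms positive semidefinite. The rank of $\mathbf K_1$ is at most $N=(2n+1)^p$. Each diagonal entry of $\mathbf K_2$ is the probability that a Poisson variable of mean at most $\alpha+\beta$ exceeds $p$. This is at most $e^{(e-1)(\alpha+\beta)-p}\le n^{-4}$. Hence
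$$\log\det(I+\mathbf K/\lambda)\le N\log(1+T/\lambda)+Tn^{-4}/\lambda ,$$
and $V_T\le Cn^{-4}$.

The queried profiles do not depend on the observations. So $u-\mu_T$ is a centered GP with variance at most $V_T$ and increments dominated by those of $u$. By (F2), $\mathbb E\sup|u-\mu_T|=o(1)$. The regret of the output is at most $2\sup|u-\mu_T|$. ∎

**Proof of Theorem 3.** Under (2) we have $\theta\log m\le\beta\le3\log n\le m$ and $q=m^{-\kappa}\le n^{-3\zeta}$. Moreover,
$$n^{\theta/2-o(1)}\le G\le n^{(\gamma-\theta)/2+o(1)},\qquad k(y)=\sigma(1+O(q\beta))\ \text{ on }S_2.\tag{8}$$
Write
$$u(x,y)=h(x)k(y)+r(x,y).$$
The process $r$ is independent of $h$, and its covariance is
$$k(x-x')\,k(y)k(y')\big(e^{\langle y,y'\rangle}-1\big).$$
In particular, its variance and increments are dominated by those of $u$.

*Upper bound.* Fix $x$ and apply Proposition 1(ii) to $-u(x,\cdot)$. Since $\mathbb P(|h(x)|\le1)>0.6$, with probability at least $1/2$ the resulting $K$ points satisfy $-r(x,\cdot)\ge\bar s-\eta-1$. Between them, the covariance of $r(x,\cdot)$ is at most $\rho=C\sigma^2q\beta$, and $1/K\le\rho$.

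Apply Lemma 4 to $-r$ on $\mathcal X\times S_1$, and use that $\max|h|\le2H$ w.h.p. Then w.h.p., for all $x$,
$$f(x)\le-\bar s+\sigma h(x)+\eta+2+C\sigma\sqrt{q\beta\,n\log n}+Cq\beta G .$$
The last two terms are at most $n^{-3\zeta/2+o(1)}G$. Also,
$$\eta+2\le3+\sigma^2n^{1/2+o(1)}\le n^{-\theta/2+o(1)}G,$$
by (8) and $\omega\ge\theta$. This proves the first inequality.

*Lower bound.* The point $x^\circ$ depends only on $h$. So, for an independent standard Gaussian $\xi$, the process $g(y)=-r(x^\circ,y)+\xi k(y)$ is standard. We have
$$u(x^\circ,y)=-g(y)+(h(x^\circ)+\xi)\,k(y),$$
and w.h.p. $h(x^\circ)+\xi\ge H-\log n>0$.

On $S_2$, the bound $g\le\bar s$ and (8) give $u(x^\circ,y)\ge-\bar s+(1-n^{-\zeta})G$. Outside $S_2$, Proposition 1(iii) and (8) give
$$u(x^\circ,y)\ge-W+m^{1/2-11\kappa}\ge-\bar s-2+n^{\gamma/2-11\kappa}\ge-\bar s+G,$$
because $11\kappa<\theta/2$. ∎

**Proof of Proposition 2.** Consider an algorithm with $T\le\exp(\vartheta\alpha\log n/5000)$ queries. Suppose, for a contradiction, that it succeeds with probability at least a constant $\pi_0>0$ for infinitely many $n$. In this proof, set
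$$p=\lceil\alpha/8\rceil,\qquad\Delta=n^{1/2-\vartheta/70},\qquad q=n^{-\vartheta/200}.$$

**Step 1: three almost equal games.** The covariance of $u$ is
$$k(y-y')\,k(x)k(x')\sum_{i\ge0}\langle x,x'\rangle^i/i!\,.$$
Let $u^+$ be a centered GP whose covariance consists of the terms $i\ge p$. Let $u_0^-,u_1^-,u_2^-$ be centered GPs whose covariance consists of the terms $i<p$. Take all four independent. Each $u_j=u^++u_j^-$ is then standard.

Let $\mathcal X'=\{x\in\mathcal X:|x|^2\ge\alpha/4\}$. On $\mathcal X'$, the variance of $u_j^-(x,0)$ is
$$\mathbb P\big(\mathrm{Poisson}(|x|^2)<p\big)\le e^{-\alpha/32}\le n^{-\vartheta/32}.$$
By (F2), w.h.p. $\sup_{\mathcal X'}|u_j^-(\cdot,0)|\le\Delta/4$ for $j=0,1,2$.

Let $E_1,E_2$ be independent uniformly random diagonal sign matrices. For $j=1,2$, run the algorithm on the standard game $(x,y)\mapsto u_j(E_jx,y)$, with independent noise and seeds. The *points* of run $j$ are the vectors $E_jx$, where $x$ ranges over the first player's strategies in its queries and over its output. Let $x_j$ be the point given by the output.

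A *clash* is a pair of points, one from each run, whose inner product exceeds $q\alpha$ in absolute value.

**Step 2: clashes are not too rare.** Apply Proposition 1(iii) with $d=n$, $b=\alpha$ and $\vartheta$ in place of $\theta$. It shows that, w.h.p., every $x$ with $u_j(x,0)\ge H-n^{1/2-\vartheta}$ lies in $\mathcal X'$. By Step 1, with probability at least $\pi_0-o(1)$, the point $x_j$ belongs to
$$\mathcal N=\{x\in\mathcal X':u_0(x,0)\ge H-\Delta\}.$$

By Lemma 1(a), w.h.p. $\mathcal N$ splits into at most $e^{C\Delta H}$ sets of diameter at most $4$. Given $(u^+,u_0^-)$, the points $x_1$ and $x_2$ are independent and identically distributed. By Cauchy–Schwarz and Jensen's inequality, they fall in the same set with probability at least $\frac12\pi_0^2e^{-C\Delta H}$. In that case $\langle x_1,x_2\rangle\ge\alpha/4-8>q\alpha$. Therefore
$$\mathbb P(\text{clash})\ge\exp\big(-n^{1-\vartheta/70+o(1)}\big).\tag{9}$$

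**Step 3: clashes are rarer than that.** Fix the signs and the seeds. Execute run 1 and then run 2. Consider the event that the first clash is created by the $i$-th point of run 2. It is determined by the vector $\mathbf o$ of the $T+i-1\le2T$ earlier observations.

Let $\Sigma(\mathbf o)$ be the prior covariance matrix, including noise, of observations at the profiles that $\mathbf o$ causes to be queried. Multiplying the one-step conditional densities shows that the density of the observations at $\mathbf o$ is the $\mathcal N(0,\Sigma(\mathbf o))$ density at $\mathbf o$.

On our event, no two observed points clash. So every entry of $\Sigma$ linking the two runs is, in absolute value, at most
$$\sum_{i'\ge p}\frac{(q\alpha)^{i'}}{i'!}\le\Big(\frac{eq\alpha}p\Big)^p\le(8eq)^{\alpha/8}\le\chi:=\exp(-\vartheta\alpha\log n/2000).$$
Let $\Sigma_0$ be $\Sigma$ with these entries set to zero. Since $\Sigma_0\succeq\lambda I$,
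$$(1-t)\Sigma_0\preceq\Sigma\preceq(1+t)\Sigma_0,\qquad t=T\chi/\lambda .$$
Our bound on $T$ gives $Tt=o(1)$. Hence the $\mathcal N(0,\Sigma)$ density is at most $(\frac{1+t}{1-t})^T\le2$ times the $\mathcal N(0,(1+t)\Sigma_0)$ density.

The latter is the density of the observations in a second experiment. There, the two runs face independent standard games, and all observations are multiplied by $\sqrt{1+t}$. Summing over $i$, and averaging over signs and seeds, a clash is at most twice as likely in the original experiment as in the second.

In the second experiment, the strategies chosen by the algorithm are independent of $E_1$ and $E_2$. Each inner product between points of the two runs is thus a sum of $n$ terms of size at most $a^2$ with independent random signs. By Hoeffding's inequality,
$$\mathbb P(\text{clash})\le4(T+1)^2e^{-nq^2/2}\le\exp\big(-n^{1-\vartheta/100}/3\big),$$
where we used $\log T\le n^{1-\vartheta}\log n$. This contradicts (9). ∎

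**Proof of Theorem 4.** By (8), $n^{\theta/3}\le n^{-\zeta}G$ for large $n$. On the event of Theorem 3, every $x$ with $\mathrm{Reg}(x)\le n^{\theta/3}$ therefore satisfies
$$-\bar s+\sigma h(x)+n^{-\zeta}G\ \ge\ f(x)\ \ge\ -\bar s+(1-2n^{-\zeta})G .$$
Since $G=\sigma H$, this gives
$$h(x)\ge(1-3n^{-\zeta})H\ge H-n^{1/2-\zeta/2}.$$
Under (2), $3\theta\frac nm\log n\le\alpha\le3n^{1-\gamma}\log n$. So Proposition 2 applies with $\vartheta=\zeta/2$, and its query budget is at least $\exp(c\frac nm\log^2n)$. ∎
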